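\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{volume}

\title{\bf A Direct Proof of the Rank Condition for Systems with
Locality, Communication, and Actuation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short constructive proof of a theorem of Conger, Lin,
Wierman, and Mazumdar. The theorem concerns a linear system that is steered to
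the origin in finite time by a closed-loop map, which may be chosen after the
initial state is known. If the support constraints on the map are feasible and
satisfy a rank condition, then from almost every initial state they exclude no
trajectory. Earlier arguments parameterize the constrained and unconstrained
trajectory sets and compare their dimensions. We instead produce any desired
trajectory by adding one vector to each column of a feasible map. The proof
takes one paragraph, needs no lemmas, and covers every initial state that has no
zero entry.
\end{abstract}

\section{Introduction}

A controller for a power grid or another large network acts on information that
is local and often late. A designer who imposes such restrictions needs to know
whether they cost anything. System level synthesis (SLS) \cite{anderson} makes
the question concrete: locality, finite communication speed, and actuation delay
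all become prescribed zeros in the closed-loop map from the initial state to the
trajectory. One can then ask whether these zeros rule out any trajectory at all.

Li and Amo Alonso \cite{li} studied this question for model predictive control
and answered it with a rank test on a matrix that depends on the initial state
$x_0$. Conger, Lin, Wierman, and Mazumdar \cite{conger} added the terminal
condition $x(T)=0$ in order to measure controllability under constraints. Their
main result \cite[Theorem~9]{conger} is that feasibility and a single rank
condition, neither involving $x_0$, guarantee that no trajectory is lost for
almost every $x_0$. Both papers vectorize the closed-loop map, write down the
general solution of the constraints, and compute the dimensions of two trajectory
sets. The second then uses row reduction to control the dependence on $x_0$.
These are the only earlier arguments that we know of.

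\medskip
\noindent\textbf{Contributions.}
We prove the theorem of Conger et al., under its original feasibility and rank
hypotheses, by writing down a map that realizes a given trajectory
(Theorem~\ref{thm:main}). This removes the vectorization, the general solutions,
both dimension lemmas, and the row reduction. The rest of the paper is not needed
for that proof. It recovers the consequences for optimal costs and, when the
dynamics matrix is invertible, for controllability (Corollary~\ref{cor:cost}).
It also identifies the exceptional initial states of any feasible problem
(Proposition~\ref{prop:exact}).

The ingredients have precedents. That SLS constraints act on each column
separately is the column-wise separability of Wang, Matni, and Doyle
\cite[Section~III]{wang}. Conger et al.\ use it, and absorb the factors $x_0[i]$
into free variables, when they justify their volume algorithm
\cite[Lemma~5 and Proposition~6]{conger}. Li and Amo Alonso observe in a worked
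example that only the zero pattern of $x_0$ affects their ranks
\cite[Section~III-C]{li}. Our contribution is to apply the column viewpoint to
one target trajectory at a time, so that neither trajectory set has to be
computed.

\medskip
\noindent\textbf{Notation.}
We mostly keep the notation of \cite{conger}. The state and input dimensions are
$N_x$ and $N_u$, the horizon is $T\ge1$, and $m=(N_x+N_u)T$. We write
$[a]=\{1,\dots,a\}$. For an index set $R$, $M[R]$ consists of the rows of $M$
indexed by $R$, and $M[R,i]$ is its $i$th column. The transpose of $A$ is
$A^\top$, while $A^T$ is its $T$th power. The only property of the pseudoinverse
that we use is that $I-M^\dagger M$ is the orthogonal projector onto $\ker M$.
This projector is $I$ when $M$ has no rows.

\section{Motivation \& Background}

We first recall the unconstrained steering problem and then its SLS form.

\subsection{Classical Controllability}

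Consider the system $x(t+1)=Ax(t)+Bu(t)$. Its controllability Gramian
\cite{kailath} and the associated measure of controllability are
\[
  W_c=\sum_{t=0}^{T-1}A^tBB^\top(A^\top)^t, \qquad V_c=\det W_c .
\]
Observability from an output $y=Cx$ is treated by replacing $(A,B)$ with
$(A^\top,C^\top)$, so we discuss only controllability.

Stack the states and inputs as
$\bs=(x(0),\dots,x(T-1),u(0),\dots,u(T-1))\in\R^m$, and define matrices $Z$ and
$E$ by
\[
  Z\bs=\begin{bmatrix}
    x(0)\\ x(1)-Ax(0)-Bu(0)\\ \vdots\\
    x(T-1)-Ax(T-2)-Bu(T-2)\\ -Ax(T-1)-Bu(T-1)
  \end{bmatrix},
  \qquad
  E=\begin{bmatrix} I\\0\\ \vdots\\0\\0\end{bmatrix}.
\]
The matrix $Z$ is called $Z_{AB0}$ in \cite{conger}. The trajectories that start
at $x_0$ and reach $x(T)=0$ form the set
\[
  \cS(x_0)=\{\bs\in\R^m : Z\bs=Ex_0\}.
\]

\subsection{System Level Synthesis (SLS)}

In SLS one writes $x(t)=\phi_x(t)x_0$ and $u(t)=\phi_u(t)x_0$ and designs the
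matrices $\phi_x(t)$ and $\phi_u(t)$. Stacking them in the same order as $\bs$
gives the closed-loop map $\phi\in\R^{m\times N_x}$, with $\bs=\phi x_0$. The
requirements
\[
  \phi_x(0)=I,\qquad \phi_x(t+1)=A\phi_x(t)+B\phi_u(t),\qquad \phi_x(T)=0
\]
are together equivalent to $Z\phi=E$.

\section{Constrained Systems}

A support constraint forces chosen entries of $\phi$ to vanish. In \cite{conger}
it is written $S_x\vec\phi_x=0$, $S_u\vec\phi_u=0$, where each row of $S_x$ and
$S_u$ selects one entry. Let $R_i\subseteq[m]$ list the selected entries in
column $i$. The sets $R_i$ are arbitrary, so every combination of locality,
communication, and actuation constraints is covered. We call $\phi$
\emph{feasible} if
\begin{equation}\label{eq:feasible}
  Z\phi=E \qquad\text{and}\qquad \phi[R_i,i]=0\quad\text{for all } i\in[N_x].
\end{equation}
The trajectories available under the constraints form the set
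\[
  \cT(x_0)=\{\phi x_0 : \phi \text{ is feasible}\}.
\]
As in \cite{conger,li}, this definition lets the choice of $\phi$ depend on $x_0$.

The constrained controllability of \cite{conger} is
\[
  Y_c=\vol\{A^Tx_0 : h_c(x_0)\le1\},\qquad
  h_c(x_0)=\min_{\bs\in\cT(x_0)}\ \sum_{t=0}^{T-1}\|u(t)\|_2^2 ,
\]
where we normalize volume so that the unit ball has volume one.

\section{Results}

We prove the theorem first, then compare the proof with the earlier ones, and
finally examine the initial states that the theorem leaves out.

\subsection{Maintaining Performance Under Constraints}

The rank condition of \cite{conger} involves the matrices%
\footnote{In the definition of $H_i$ in \cite{conger}, $Z_h[R_i]$ is denoted
$F[R_i]$. It is the $i$th diagonal block of the matrix $F$ used there.}
\[
  Z_h=I-Z^\dagger Z,\qquad
  H_i=I-Z_h[R_i]^\dagger Z_h[R_i],\qquad
  H=[H_1\ \cdots\ H_{N_x}].
\]
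Since $Z_h$ and $H_i$ project onto $\ker Z$ and $\ker Z_h[R_i]$, respectively,
\begin{equation}\label{eq:proj}
  \im Z_h=\ker Z \qquad\text{and}\qquad Z_h[R_i]\,H_i=0 .
\end{equation}

\begin{theorem}[{Conger et al.\ \cite[Theorem~9]{conger}}]\label{thm:main}
For any support constraints, suppose that a feasible map exists and that
$\rank Z_h=\rank(Z_hH)$. Then $\cS(x_0)=\cT(x_0)$ for every $x_0$ with no zero
entry, and hence for almost every $x_0$.
\end{theorem}

\begin{proof}
Multiplying $Z\phi=E$ by $x_0$ shows that $\cT(x_0)\subseteq\cS(x_0)$.
Conversely, take $\bs\in\cS(x_0)$ and any feasible $\phi$. Then
$\bs-\phi x_0\in\ker Z=\im Z_h$. This space contains $\im(Z_hH)$, and equals it
by the rank condition. So for some vectors $\mu_i\in\R^m$,
\[
  \bs-\phi x_0=d_1+\dots+d_{N_x},\qquad d_i=Z_hH_i\mu_i .
\]
By \eqref{eq:proj}, $Zd_i=0$ and $d_i[R_i]=0$. Therefore
\[
  \psi=\phi+\left[\ \frac{d_1}{x_0[1]}\ \ \cdots\ \ \frac{d_{N_x}}{x_0[N_x]}\ \right]
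\]
still satisfies \eqref{eq:feasible}, and $\psi x_0=\phi x_0+\sum_i d_i=\bs$.
\end{proof}

In words, the rank condition says that any change of trajectory can be split
among the columns of $\phi$ so that each column receives a share it is allowed
to carry.

\begin{corollary}[{cf.\ \cite[Corollary~10]{conger}}]\label{cor:cost}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $x_0$ has no zero entry, then every cost $f:\R^m\to\R\cup\{+\infty\}$
has the same infimum and the same minimizers on $\cT(x_0)$ as on $\cS(x_0)$.
\item If $A$ is invertible, then $Y_c^2=V_c$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part holds because the two sets are equal. The second follows from the
first by the classical minimum-energy calculation, given in
Appendix~\ref{app:volume}.
\end{proof}

\begin{remark}
The identity $Y_c^2=V_c$ is stated in \cite{conger} without an assumption on $A$,
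but it can fail when $A$ is singular. With $A=0$, $B=I$, and no constraints, the
hypotheses of Theorem~\ref{thm:main} hold, yet $Y_c=\vol\{0\}=0$ and $V_c=1$.
Theorem~\ref{thm:main} itself needs no invertibility.
\end{remark}

\subsection{Connection to Earlier Proofs}

The proof in \cite{conger} compares the dimensions of $\cS(x_0)$ and $\cT(x_0)$
in three stages.
\begin{enumerate}
\item It parameterizes all solutions of $Z\phi=E$ to find $\dim\cS(x_0)$
(Lemma~7 and Appendix~A there).
\item It vectorizes that parameterization and solves the support constraints
within it. This gives
\[
  \dim\cT(x_0)=\rank\bigl(Z_hX(I-F^\dagger F)\bigr),
\]
where $X=[x_0[1]I\ \cdots\ x_0[N_x]I]$ and
$F=\operatorname{blkdiag}(Z_h[R_1],\dots,Z_h[R_{N_x}])$ (Lemma~8 and Appendix~B
there).
\item It expands this product into blocks and argues by row reduction that its
rank equals $\rank(Z_hH)$ for almost every $x_0$.
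\end{enumerate}
The first two stages come from \cite[Lemmas~1 and~2]{li}. The alternative in
\cite[Lemma~3]{li} imposes the support constraints before the dynamics, and it
too vectorizes, solves, and counts dimensions.

The third stage can be shortened by noting that scaling blocks of columns by
nonzero numbers preserves rank. That shortcut still relies on the first two
stages. The proof of Theorem~\ref{thm:main} avoids all three because it needs
only \emph{one} feasible map for each trajectory. It never shows that the
corrections $Z_hH_i\mu_i$ account for all feasible maps, and it never takes the
rank of a matrix that depends on $x_0$.

\subsection{Exceptional Initial States}

The same construction handles initial states with zero entries. The resulting
criterion is a counterpart, with the terminal condition, of the test in
\cite[Theorem~2]{li}, whose necessity is noted in the proof there.

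\begin{proposition}\label{prop:exact}
Suppose that a feasible map exists. Let $x_0\in\R^{N_x}$ and
$J=\{i : x_0[i]\ne0\}$. Then
\[
  \cS(x_0)=\cT(x_0)\quad\Longleftrightarrow\quad
  \sum_{i\in J}\im(Z_hH_i)=\ker Z .
\]
In particular, if $\rank(Z_hH)<\rank Z_h$, then $\cS(x_0)\ne\cT(x_0)$ for every
$x_0$.
\end{proposition}

\begin{proof}
If the sum equals $\ker Z$, repeat the proof of Theorem~\ref{thm:main},
correcting only the columns in $J$.

Conversely, suppose $\cS(x_0)=\cT(x_0)$. The sum lies in $\ker Z$ by
\eqref{eq:proj}. Take $d\in\ker Z$ and a feasible $\phi$. Since
$\phi x_0+d\in\cS(x_0)$, we have $d=(\psi-\phi)x_0$ for some feasible $\psi$.
The $i$th column $v_i$ of $\psi-\phi$ satisfies $Zv_i=0$, so $Z_hv_i=v_i$. Then
$Z_h[R_i]v_i=v_i[R_i]=0$, so $H_iv_i=v_i$ as well. Hence
$d=\sum_{i\in J}x_0[i]\,Z_hH_iv_i$ belongs to the sum.

The last assertion holds because the sum is always contained in $\im(Z_hH)$.
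\end{proof}

Under the hypotheses of Theorem~\ref{thm:main}, every state with a zero entry
may be exceptional.

\begin{example}[Decoupled Integrators]\label{ex:sharp}
Let $A=B=I$ and $T=2$, and require every $\phi_x(t)$ and $\phi_u(t)$ to be
diagonal. A trajectory in $\cS(x_0)$ is determined by an arbitrary midpoint
$w=x(1)$, with $u(0)=w-x_0$ and $u(1)=-w$. A feasible map is determined by an
arbitrary diagonal matrix $W=\phi_x(1)$, with $\phi_u(0)=W-I$ and
$\phi_u(1)=-W$. It produces the midpoint $Wx_0$. Thus $\cS(x_0)=\cT(x_0)$
exactly when $x_0$ has no zero entry. The rank condition holds by
Proposition~\ref{prop:exact}.
\end{example}

\section{Concluding Remarks}

Given feasibility and the rank condition, one correction to each column of a
feasible map realizes any trajectory from an initial state with no zero entry.
The proof does not use the particular form of $Z$ or $E$. It therefore applies
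unchanged to time-varying dynamics and to problems without a terminal condition,
once $Z_h$ and $H$ are formed from the corresponding $Z$. The constructed map can
be large when some $x_0[i]$ is small. This cannot be avoided in general, since in
Example~\ref{ex:sharp} reaching the midpoint $w$ forces $W[i,i]=w[i]/x_0[i]$.

\appendix

\section{Proof of the Volume Identity in Corollary~\ref{cor:cost}}
\label{app:volume}

Let $D=[A^{T-1}B\ \cdots\ AB\ \ B]$, so that $W_c=DD^\top$, and put $y=A^Tx_0$.
An input sequence $\mathbf u$ steers $x_0$ to the origin at time $T$ exactly when
$D\mathbf u=-y$. A feasible map supplies such an input for every $x_0$. Since $A$
is invertible, $D$ is therefore onto and $W_c$ is positive definite.

The solution $-D^\top W_c^{-1}y$ is orthogonal to $\ker D$, so it has the least
norm, and its squared norm is $y^\top W_c^{-1}y$. By the first part of the
corollary, $h_c(x_0)=y^\top W_c^{-1}y$ whenever $x_0$ has no zero entry. Outside
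finitely many hyperplanes, the set defining $Y_c$ thus agrees with the ellipsoid
$\{y : y^\top W_c^{-1}y\le1\}$. This ellipsoid is the image of the unit ball
under $W_c^{1/2}$, so $Y_c=\sqrt{\det W_c}$. \qed

\begin{thebibliography}{9}

\bibitem{anderson}
J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni,
``System level synthesis,''
\emph{Annual Reviews in Control}, vol.~47, 2019. arXiv:1904.01634.

\bibitem{li}
J.~S. Li and C.~Amo Alonso,
``Global performance guarantees for localized model predictive control,''
arXiv:2303.11264, 2023.

\bibitem{conger}
L.~Conger, Y.~Lin, A.~Wierman, and E.~Mazumdar,
``Characterizing controllability and observability for systems with locality,
communication, and actuation constraints,''
arXiv:2403.18956, 2024.

\bibitem{wang}
Y.-S. Wang, N.~Matni, and J.~C. Doyle,
``Separable and localized system level synthesis for large-scale systems,''
\emph{IEEE Transactions on Automatic Control}, vol.~63, 2018. arXiv:1701.05880.

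\bibitem{kailath}
T.~Kailath, \emph{Linear Systems}. Englewood Cliffs, NJ: Prentice-Hall, 1980.

\end{thebibliography}

\end{document}
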